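# Leave-one-out cross validation is inconsistent for robust penalized logistic regression in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out cross validation is known to estimate the prediction risk of many convex methods consistently, even when the dimension is proportional to the sample size. We prove that this fails for the robust penalized logistic regression (RPLR), which truncates the logistic loss. We consider the global minimizer of the linear, ridge-penalized problem without intercept. The covariates are standard Gaussian, and the labels depend on a fixed number of their linear combinations. The cross-validated misclassification rate and the cross-validated truncated loss are then inconsistent for every ratio of sample size to dimension, every positive penalty level and every truncation location. The same holds for held-out sets of any fixed size. With probability bounded away from zero, redrawing one observation leaves the fit exactly unchanged and moves the cross validation score by a constant. Hence the usual one-step approximations do not reproduce the score either.

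**Key words and phrases:** Classification; cross validation; high-dimensional asymptotics; robustness; truncation

## 1. INTRODUCTION

Truncating a loss function limits the effect of observations that lie far from their own class. Wu & Liu (2007) used this device for the support vector machine, and Park & Liu (2011) used it to define the RPLR. To tune the RPLR, Park & Liu start from leave-one-out cross validation and approximate the deleted fits by a Taylor expansion.

This strategy rests on two premises: that leave-one-out cross validation estimates the risk, and that it can be approximated from a single fit. For convex losses both are now well supported, even when the number of predictors is comparable to the sample size. A truncated loss may look safer still, since an observation in the flat part of the loss contributes neither a score nor a curvature term.

In this article we show that both premises fail for the global minimizer of the RPLR with standard Gaussian covariates in proportional dimensions. The failure needs no unusual tuning and no adversarial data. It occurs, for example, under the correctly specified logistic model with a million observations per predictor, provided that both numbers grow. To our knowledge, this is the first proof that exact leave-one-out cross validation is inconsistent in this regime for a standard ridge-penalized M-estimator with Gaussian design.

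The reason is that one truncated observation can leave the fit untouched and yet change a positive fraction of the deleted fits. For suitably placed observations, we show that the resulting changes in the held-out losses all have the same sign, so they do not average out. We then show that such observations occur with non-vanishing probability.

Section 2 describes the setting, and Section 3 reviews related work. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. TRUNCATED LOGISTIC REGRESSION AND CROSS VALIDATION

Let $l(u)=\log(1+e^{-u})$. For a truncation location $s\le0$, put $t=l(s)$ and $g(u)=\min\{l(u),t\}$. An observation $z_i=(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ enters the problem through $a_i=y_ix_i$, and $a_i\cdot\theta$ is its margin. For a sample $S$, define

$$H_S(\theta)=\sum_{i\in S}g(a_i\cdot\theta)+\frac{n\lambda}{2}|\theta|^2,\qquad F(S)=\min_\theta H_S(\theta).\tag{1}$$

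The RPLR fit $\hat\theta(S)$ is the global minimizer, which is almost surely unique (Lemma 1). As in Park & Liu (2011), the coefficient $n\lambda$ stays the same when observations are removed. An observation is *truncated* if its fitted margin is at most $s$. We write $S+z$ and $S-V$ for addition and deletion of observations.

Let $\mathcal C$ be a family of subsets of $\{1,\dots,n\}$, each of size $\nu$, in which every index occurs equally often. For a criterion $\psi$, the cross validation score is

$$\mathrm{CV}(S)=\frac1{\nu|\mathcal C|}\sum_{V\in\mathcal C}\sum_{i\in V}\psi\big(a_i\cdot\hat\theta(S-V)\big).\tag{2}$$

The case $\nu=1$ is leave-one-out cross validation. Delete-$\nu$ and $(n/\nu)$-fold cross validation are also included. The target is $\mathrm{Err}(\hat\theta(S))$, where $\mathrm{Err}(\theta)=E\psi(a\cdot\theta)$ for a new observation.

We make the following assumptions throughout.

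* **(A1)** $n/d\to\alpha\in(0,\infty)$, while $\lambda>0$, $s\le0$ and $\nu\ge1$ are fixed.
* **(A2)** The observations are i.i.d. with $x\sim N(0,I_d)$ and $\Pr(y=1\mid x)=P(U^{\mathrm T}x)$. Here $U$ has a fixed number $r$ of orthonormal columns, and $P:\mathbb R^r\to[0,1]$ is any measurable function.
* **(A3)** $\psi:\mathbb R\to[0,1]$ is non-increasing, non-constant, and constant on $(-\infty,s]$.

Assumption (A2) covers the logistic model, separable classes and randomly flipped labels. Assumption (A3) covers the misclassification error $1\{u\le0\}$. It also covers $g/t$, whose risk corresponds to the comparative Kullback–Leibler criterion of Park & Liu.

Rotate coordinates so that $U$ spans the first $r$ axes. Write $a=(\xi,b)$ and $\theta=(m,w)$, with $\xi,m\in\mathbb R^r$, $b,w\in\mathbb R^p$ and $p=d-r$. Then $b\sim N(0,I_p)$ is independent of $\xi$.

## 3. LITERATURE ON CROSS VALIDATION IN HIGH DIMENSIONS

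Guarantees for leave-one-out cross validation usually come from stability (Kearns & Ron, 1999; Bousquet & Elisseeff, 2002). In proportional dimensions, Rad, Zhou & Maleki (2020) obtained mean squared error $O(1/n)$ for generalized linear models with strongly convex penalties, including the untruncated version of (1). Rad & Maleki (2020) and Bellec (2025) justified one-step approximations for convex problems, in the tradition of Xiang & Wahba (1996). Patil, Wu & Tibshirani (2024) proved consistency for early-stopped gradient descent on least squares, where generalized cross validation fails. The preprint arXiv:2612.41595 finds slower rates for certain convex learners, such as weakly penalized quantile regression.

Negative evidence is more limited. Breiman (1996) observed in simulations that leave-one-out estimates are poor for unstable procedures, and Kearns & Ron (1999) constructed special algorithms for which they are inaccurate. Instability alone is not enough, because the errors can cancel; see the counterexample of Nachum, Urbanke & Weinberger (2026). Obuchi & Sakata (2019) used the replica method to study the breakdown of approximate cross validation under non-convex penalties.

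Our proof borrows ideas from the study of non-convex landscapes. Bouten (1994) argued by the replica method that a gap in the predicted distribution of margins signals replica symmetry breaking. In that phase, physicists expect distant states with nearly equal energies (Mézard, Parisi & Virasoro, 1987). The proof of Theorem 3 is a form of their cavity method. The proof of Theorem 2 adapts the Kac–Rice calculations of Maillard, Ben Arous & Biroli (2019) and Asgari, Montanari & Saeed (2025). For smooth losses, Montanari & Saeed (2026) give conditions under which the landscape is trivial. None of these results is needed in our proofs.

## 4. INCONSISTENCY OF CROSS VALIDATION

### 4.1. Main Result

**Theorem 1.** *Under (A1)–(A3), there is $c>0$ such that the following holds for all large $n$. Let $S$ be a sample of size $n-1$, and let $z,z'$ be two further independent observations. With probability at least $c$, we have $\hat\theta(S+z)=\hat\theta(S+z')$, both $z$ and $z'$ are truncated, and*

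$$\mathrm{CV}(S+z)-\mathrm{CV}(S+z')\ge c.$$

On this event the two samples have the same fit and the same untruncated observations. Each of them is an i.i.d. sample of size $n$, so the triangle inequality gives the following consequence.

**Corollary 1.** *Under (A1)–(A3), let $T_n$ be any function of the fit and the untruncated observations. Then, for all large $n$,*

$$\Pr\big(|\mathrm{CV}-T_n|\ge c/2\big)\ge c/2.$$

Three choices of $T_n$ are of interest.

1. Taking $T_n=\mathrm{Err}(\hat\theta)$ shows that cross validation is inconsistent for the risk.
2. Taking $T_n=E(\mathrm{CV})$ gives $\mathrm{Var}(\mathrm{CV})\ge c^3/8$. The score does not concentrate around any deterministic sequence.
3. The Newton-step and infinitesimal jackknife approximations to leave-one-out cross validation are of this form. A truncated observation has zero score and zero curvature, and it contributes the constant $\psi(s)$. Hence these approximations do not converge to the exact score.

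### 4.2. Effect of One Truncated Observation

For an observation $z$ with signed covariate $a$, define

$$J(S,z)=\min_\theta\{H_S(\theta)+l(a\cdot\theta)\}-F(S).$$

This is the cost of fitting $z$ without truncation. Let $\Omega$ be the event that the matrix with rows $a_i$ has operator norm at most $C\sqrt n$ and that every $|a_i|^2\ge d/2$. For a suitable constant $C$, $\Pr(\Omega)\to1$.

**Proposition 1.** *There is $c_*\in(0,t/2]$ with the following property. Suppose that all minimizers are unique, and let $V\subset S$ have size $\nu$.*

*(a) If $J(S,z)\ge t$, then $\hat\theta(S+z)=\hat\theta(S)$. If $J(S,z)>t$, then $z$ is truncated.*

*(b) If $J(S,z)>(\nu+1)t$, then $\hat\theta(S+z-V)=\hat\theta(S-V)$.*

*(c) Suppose that $\Omega$ holds for $S+z$, that $J(S,z)>(\nu+1)t-c_*$, and that $J(S-V,z)<t$. Then $a_i\cdot\hat\theta(S+z-V)\le s$ for every $i\in V$.*

Consider an observation whose cost is just below $(\nu+1)t$. It does not affect the fit. Whenever it affects a deleted fit, every held-out point receives the largest possible loss. This rules out cancellation.

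### 4.3. Near Ties in the Objective Function

For such an observation to affect many deleted fits, the objective must have near-minimizers that are far apart. Define

$$\mathcal N_K(S)=\{\theta:H_S(\theta)\le F(S)+K\},\qquad \mathrm{dir}(\theta)=w/|w|.$$

Let $v(u)=l'(u)1\{u>s\}$. We also write $v(\theta)$ for the vector with entries $v(a_i\cdot\theta)$, and we put $\chi(\theta)=\sqrt p\,|w|/|v(\theta)|$.

For $\chi>0$, let $u^+(\chi)$ be the unique solution of $l(u)+\chi l'(u)^2/2=t$, and let $u^-(\chi)=u^++\chi l'(u^+)$. Both are smooth in $\chi$. The strictly convex function $l(u)+(u-u^-)^2/(2\chi)$ has its minimum $t$ at $u^+$. It follows that $u^-<s<u^+$ and

$$g(u)+\frac{(u-u^-)^2}{2\chi}\ge t,\quad\text{with equality exactly at }u=u^\pm.\tag{3}$$

For convex losses, the fitted margins behave like proximal images of the leave-one-out margins (El Karoui et al., 2013). Applied formally to $g$, this description predicts that the interval $(u^-,u^+)$ contains almost no margins. The prediction is false.

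**Theorem 2.** *Assume (A1) and (A2), let $S$ have size $N$ with $N/n\to1$, and put $\hat\chi=\chi(\hat\theta(S))$. There is $\delta>0$ such that, with probability tending to one, at least $\delta N$ fitted margins lie in $[u^-(\hat\chi)+\delta,\;u^+(\hat\chi)-\delta]$.*

We show that the prediction would be true if all near-minimizers had the same direction. This yields the next theorem.

**Theorem 3.** *Assume (A1) and (A2). There are $K,c_2>0$ such that the following holds for all large $n$ and all sample sizes $N\in[n-\sqrt n,n]$. With probability at least $c_2$, some $\theta\in\mathcal N_K(S)$ satisfies $|\mathrm{dir}(\theta)-\mathrm{dir}(\hat\theta(S))|\ge c_2$.*

The tolerance $K$ is bounded, although the objective is of order $n$. A bounded number of observations can therefore decide between the competing solutions.

## 5. DISCUSSION

Truncation protects the fit from an outlier, but it does not protect the cross validation score. Under (A1)–(A3), the score has non-vanishing variance whenever the held-out sets have fixed size.

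The result is qualitative. The constant $c$ is not explicit and may be very small when $\alpha$ is large, and we make no numerical claims. The proofs use isotropic Gaussian covariates and a model without intercept. They concern the global minimizer, and a local minimizer returned by the difference convex algorithm may behave differently.

Two questions remain open here. One is whether held-out sets whose size grows slowly with $n$ restore consistency. The other is how much prediction accuracy is lost when $\lambda$ is chosen by minimizing (2).

## APPENDIX

The symbols $C,c$ denote positive constants that do not depend on $n$ and may change between lines. Samples have size $N$ with $N/n\to1$. The matrices $A$ and $B$ have rows $a_i$ and $b_i$. Every $\theta$ with $H_S(\theta)\le2n$ satisfies $|\theta|\le C_0=2/\sqrt\lambda$, and this covers all near-minimizers used below. If $S'$ is obtained by adding $k$ points to $S$, then

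$$\mathcal N_K(S)\subset\mathcal N_{K+kt}(S'),\qquad \mathcal N_K(S')\subset\mathcal N_{K+kt}(S).\tag{4}$$

Since $g\le t$, $g\le l$ and $l''\le1/4$, we also have

$$g(u+\Delta)\le g(u)+v(u)\Delta+\Delta^2/8.\tag{5}$$

**Lemma 1.** *(a) The minimizer is almost surely unique, and $n\lambda\hat\theta=-A^{\mathrm T}v(\hat\theta)$.*

*(b) On $\Omega$, every $\theta\in\mathcal N_K(S)$ and $h\in\mathbb R^d$ satisfy*
$$H_S(\theta+h)\le H_S(\theta)+C(\sqrt{nK}\,|h|+n|h|^2).$$

*(c) There is $\gamma_0>0$ such that, on $\Omega$, every $\theta\in\mathcal N_K(S)$ has at most $CK$ margins within $\gamma_0$ of $s$. Moreover, for every $\theta'$,*
$$|v(\theta)-v(\theta')|^2\le C(K+n|\theta-\theta'|^2).$$

*Proof of Lemma 1.* Write $\nabla H_S=A^{\mathrm T}v+n\lambda\theta$. By (5), this vector vanishes at every minimizer. The function $F$ is Lipschitz in $A$, and $A$ has a density, so $F$ is almost surely differentiable at $A$. By (5), its derivative equals $v\theta^{\mathrm T}$ for every minimizer $\theta$. Multiplying by $A^{\mathrm T}$ shows that $\theta\theta^{\mathrm T}$ is the same for all minimizers. If both $\theta\ne0$ and $-\theta$ were minimizers, their score vectors would be opposite. Scores are non-positive, so both would vanish, which forces $\theta=0$. This proves (a).

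On $\Omega$, (5) gives $H_S(\theta+h)\le H_S(\theta)+\nabla H_S\cdot h+Cn|h|^2$. Minimizing over $h$ shows that $|\nabla H_S|^2\le CnK$, and (b) follows.

For (c), put $c_0=|l'(s)|/2$. The derivative of $g(u)+c_0|u-s|$ is $1/4$-Lipschitz. Hence

$$g(u+\Delta)+g(u-\Delta)-2g(u)\le\Delta^2/4-2c_0(|\Delta|-|u-s|)_+.$$

Let $u_i=a_i\cdot\theta$. Summing and using $H_S(\theta\pm h)\ge H_S(\theta)-K$ gives

$$2c_0\sum_i(|a_i\cdot h|-|u_i-s|)_+\le2K+Cn|h|^2.$$

Let $T=\{i:|u_i-s|\le\gamma_0\}$, and take $h=2\gamma_0\sum_{i\in T}\epsilon_ia_i/|a_i|^2$ with independent random signs $\epsilon_i$. Then $E|a_i\cdot h|\ge2\gamma_0$ for $i\in T$, and $E|h|^2\le8\gamma_0^2|T|/d$. Thus $2c_0\gamma_0|T|\le2K+C\gamma_0^2|T|$, so $|T|\le CK$ for small $\gamma_0$. For $i\notin T$, we have $|v(u_i)-v(u')|\le C|u_i-u'|$ for all $u'$. This gives the last assertion. ∎

**Lemma 2.** *There is $c_1>0$ such that, with probability tending to one, some unit vector $e=e(S)\in\mathbb R^p$ satisfies $e\cdot w\ge c_1$ for all $\theta\in\mathcal N_{c_1n}(S)$.*

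*Proof of Lemma 2.* Let $\bar b$ be the mean of the $b_i$. Define $H^\circ$ by replacing each $b_i$ with $b_i-\bar b$. Denote its minimum, a minimizer and the corresponding scores by $F^\circ,\theta^\circ,v^\circ$. These are independent of $\bar b\sim N(0,I_p/N)$, and $|\bar b|^2\to1/\alpha$. The following bounds hold with probability tending to one.

For $Z\sim N(0,1)$ and small $\gamma>0$, we have $Eg(\gamma Z)+\lambda\gamma^2/2<t$. This is clear for $s<0$. For $s=0$, it follows from $Eg(\gamma Z)=t-\gamma/\sqrt{8\pi}+O(\gamma^2)$. Evaluating $H^\circ$ at $m=0$ and a fixed $w$ of norm $\gamma$ gives $F^\circ\le(t-c)N$. Hence a positive fraction of the centered margins at $\theta^\circ$ exceed $s$. Their squares sum to at most $Cn$, so $\sum_i|v_i^\circ|\ge cn$.

Now evaluate $H_S$ at $\theta^\circ+(0,\gamma\bar b)$. Its margins differ from the centered ones by

$$\bar b\cdot w^\circ+\gamma|\bar b|^2+\gamma(b_i-\bar b)\cdot\bar b.$$

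By (5) and independence,

$$F(S)\le F^\circ-\gamma|\bar b|^2\sum_i|v_i^\circ|+C\gamma^2n+O_P(\sqrt n).$$

For small $\gamma$, this gives $F(S)\le F^\circ-cn$. On the other hand, $g$ is non-increasing and 1-Lipschitz, so $H_S(\theta)\ge F^\circ-N(\bar b\cdot w)_+$. Take $e=\bar b/|\bar b|$. ∎

**Lemma 3.** *If $a$ is an independent new observation, then $\sup_{\theta\in\mathcal N_K(S)}|a\cdot\theta|=O_P(1)$ for every fixed $K$.*

*Proof of Lemma 3.* Since $|\xi\cdot m|\le C_0|\xi|$ and $b$ is symmetric, it suffices to bound $\sup b\cdot w$ from above. Form $S'$ by adding $k$ new points, and let $\bar b$ be the mean of their $b_j$. Let $\theta_*$ maximize $\sqrt k\,\bar b\cdot w$ over $\mathcal N_K(S)$. The maximum $Y$ has the law of the required supremum.

The variables $\xi_j$ and $b_j-\bar b$ are independent of $(S,\bar b)$. By Chebyshev's inequality, with probability at least $1-C/k$, all the new margins at $\theta_*$ are at least $Y/\sqrt k-k$. If also $Y\ge\sqrt k(k+\log k)$, then each new loss is at most $1/k$, so $F(S')-F(S)\le K+1$.

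However, $F(S')-F(S)$ is at least the total loss of the new points at $\hat\theta(S')$. On $\Omega$, at least half of all fitted margins are at most $C$. By exchangeability and Chebyshev's inequality, at least $k/4$ new points have this property, except with probability $4/k+o(1)$. In that case $F(S')-F(S)\ge ck$. For large $k$ the two bounds are incompatible. Therefore $\limsup_n\Pr\{Y\ge\sqrt k(k+\log k)\}\le C/k$. ∎

*Proof of Proposition 1.* We have $H_{S+z}(\theta)=\min\{H_S(\theta)+t,\,H_S(\theta)+l(a\cdot\theta)\}$ and $l(a\cdot\hat\theta(S))\ge J(S,z)$. These give (a).

If $J(S-V,z)\ge t$, then (a) shows that the deleted fit is unchanged. Otherwise $\theta'=\hat\theta(S+z-V)$ minimizes $\Phi(\theta)=H_{S-V}(\theta)+l(a\cdot\theta)$, and

$$\Phi(\theta')<F(S-V)+t\le F(S)+t.$$

For every $\theta$,

$$F(S)+J(S,z)\le\Phi(\theta)+\sum_{i\in V}g(a_i\cdot\theta).\tag{6}$$

Taking $\theta=\theta'$ gives $J(S,z)<(\nu+1)t$, which proves (b).

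Suppose that $a_i\cdot\theta'>s$ for some $i\in V$, and take $\theta=\theta'+\gamma a_i/|a_i|^2$. As in Lemma 1(b), $\Phi(\theta)\le\Phi(\theta')+C\gamma^2$ on $\Omega$. Thus (6) gives $J(S,z)<\nu t+l(s+\gamma)+C\gamma^2$. For small fixed $\gamma$, the right side is at most $(\nu+1)t-c_*$ for some $c_*>0$. This proves (c). ∎

*Proof of Theorem 2.* By Lemmas 1(a) and 2, with probability tending to one, $c_1\le|\hat w|\le C_0$ and $c\sqrt n\le|v(\hat\theta)|\le\sqrt N$. Thus $\hat\chi$ lies in a fixed compact subset of $(0,\infty)$. We will choose constants $\epsilon,\kappa,\delta$ in that order, uniformly over this compact set.

Fix $\chi_*$ in the set. Let $\mathcal B$ be the event that the preceding bounds and $\Omega$ hold, that $|\hat\chi-\chi_*|\le\delta$, and that the conclusion of the theorem fails. Finitely many values of $\chi_*$ suffice, so we need only show that $\Pr(\mathcal B)\to0$. We condition on the $\xi_i$, and may assume that at least half of them have norm at most $C$.

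*Step 1: a volume bound.* Put $\Gamma=[u^-(\chi_*)+C_1\delta,\;u^+(\chi_*)-C_1\delta]$. Let $\mathcal S$ consist of all $\theta$ with fewer than $\delta N$ margins in $\Gamma$ and with

$$|\theta|\le2C_0,\qquad|w|\ge c_1/2,\qquad|\chi(\theta)-\chi_*|\le2\delta.$$

By Lemma 1(c) with $K=0$, no fitted margin is within $\gamma_0$ of $s$. Hence, on $\mathcal B$, all points within distance $O(1/n)$ of $\hat\theta$ have the same truncated observations. For a suitable $C_1$, they all belong to $\mathcal S$.

Freezing the set of truncated observations produces a smooth, $n\lambda$-strongly convex function. For $|m-\hat m|\le1/n$, its gradient in $w$ is a diffeomorphism of $\mathbb R^p$. The preimage of the unit ball lies within $O(1/n)$ of $\hat w$.

Let $\mathrm{vol}_p$ be the volume of that ball. Let $D$ be diagonal with entries $D_i=l''(u_i)1\{u_i>s\}$, where $u=A\theta$. A change of variables gives, on $\mathcal B$,

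$$\int_{\mathcal S}1\{|\nabla_wH_S|\le1\}\det(n\lambda I+B^{\mathrm T}DB)\,dm\,dw\ge cn^{-r}\mathrm{vol}_p.\tag{7}$$

*Step 2: the expected integrand.* Fix $\theta$, put $q=|w|^2$, and condition on $u$. This determines $v$, $D$ and whether $\theta\in\mathcal S$. Let $\Pi_w$ denote projection orthogonal to $w$. The condition $|\nabla_wH_S|\le1$ implies both $|\Pi_wB^{\mathrm T}v|\le1$ and

$$\Big|\sum_i(u_i-\xi_i\cdot m)v_i+n\lambda q\Big|\le2C_0.\tag{8}$$

The first of these has conditional probability at most $\mathrm{vol}_{p-1}(2\pi|v|^2)^{-(p-1)/2}$.

The block $\Pi_vB\Pi_w$ is conditionally independent of $\Pi_wB^{\mathrm T}v$. Complete this block with fresh randomness to a standard Gaussian matrix $G$. Then $B-G$ has rank at most two. By eigenvalue interlacing, on $\Omega$,

$$\det(n\lambda I+B^{\mathrm T}DB)\le C\det(n\lambda I+G^{\mathrm T}DG).$$

Let $\sigma_j(D)$ be the $j$th elementary symmetric polynomial of the $D_i$. Expanding in principal minors gives, for every $\chi>0$,

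$$E\det(n\lambda I+G^{\mathrm T}DG)=\sum_{j=0}^p\frac{p!\,(n\lambda)^{p-j}}{(p-j)!}\sigma_j(D)\le p!\,\chi^{-p}e^{n\lambda\chi}\prod_i(1+\chi D_i).\tag{9}$$

*Step 3: a change of variables in the margins.* Take $\chi=(1-\epsilon)\chi_*$ and $T(u)=u+\chi v(u)$. Then $T'(u_i)=1+\chi D_i$ for $u_i\neq s$. Put

$$\vartheta=\chi^2|v|^2/(pq)=\{\chi/\chi(\theta)\}^2.$$

Let $\varphi_q$ be the $N(0,q)$ density. Under (8), the density of $u$ satisfies

$$\prod_i\varphi_q(u_i-\xi_i\cdot m)\le Ce^{-n\lambda\chi+p\vartheta/2}\prod_i\varphi_q(T(u_i)-\xi_i\cdot m).$$

Combine this with (7), (9) and Stirling's formula. Up to a factor $n^C$, the probability of $\mathcal B$ is at most the integral, over $m,w,u$ with $\theta\in\mathcal S$, of

$$\Big(\frac{2\pi eq}{p}\Big)^{-p/2}\exp\Big\{\frac p2(\vartheta-1-\log\vartheta)\Big\}\prod_i\varphi_q(T(u_i)-\xi_i\cdot m)\,T'(u_i).\tag{10}$$

In polar coordinates, the first factor has integral at most $n^C$ over the allowed $(m,w)$. If $\delta\le\epsilon$, then $|\vartheta-1|\le C\epsilon$, so the second factor is at most $e^{C\epsilon^2n}$.

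It remains to integrate the product. The map $T$ is increasing on each side of $s$, and at $u^\pm=u^\pm(\chi_*)$ we have

$$T(u^+)-T(u^-)=\epsilon\chi_*|l'(u^+)|.$$

Hence, when $\delta/\epsilon$ is small, $T$ is injective on $\mathbb R\setminus\Gamma$, and its image misses an interval of length $c\epsilon$ in a fixed bounded range. The integral of the $i$th factor over $\mathbb R\setminus\Gamma$ is therefore at most 1, and at most $1-c\epsilon$ when $|\xi_i|\le C$. Its integral over $\Gamma$ is at most 2.

Bound the indicator that fewer than $\delta N$ margins lie in $\Gamma$ by $\exp\{\kappa\delta N-\kappa\sum_i1_\Gamma(u_i)\}$. We obtain

$$\Pr(\mathcal B)\le n^C\exp\{N(C\epsilon^2-c\epsilon+2e^{-\kappa}+\kappa\delta)\}.$$

Choose $\epsilon$ small, then $\kappa$ large, then $\delta$ small. The exponent is negative, which completes the proof. ∎

*Proof of Theorem 3.* Suppose the theorem is false. Then there is a subsequence of pairs $(n,N)$ along which, for every fixed $K$,

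$$\sup_{\theta\in\mathcal N_K(S)}|\mathrm{dir}(\theta)-\mathrm{dir}(\hat\theta)|\to0\quad\text{in probability}.\tag{11}$$

We show that $\hat u=a_N\cdot\hat\theta$ then lies in the interval of Theorem 2 with probability tending to zero. By exchangeability, this contradicts that theorem.

Fix a large integer $k$. Constants below do not depend on $k$. The notation $o_P(1)$ refers to $n\to\infty$ with $k$ fixed. The notation $o_*(1)$ denotes a term tending to zero in probability as $n\to\infty$ and then $k\to\infty$.

*Step 1: coordinates.* Rotate $\mathbb R^p$ so that $b_N$ lies along the first axis, with length $\beta\sqrt p$. Then $\beta\to1$ in probability, and the other rows keep their joint distribution and remain independent of $a_N$. Write $\theta=(m,\tau/\sqrt p,w')$ with $\tau\in\mathbb R^k$. Thus $a_N\cdot\theta=\xi_N\cdot m+\beta\tau_1$.

The squared fitted margins sum to at most $Cn$ on $\Omega$. By exchangeability, $\hat u$ and $\hat\tau_1$ are therefore tight, uniformly in $k$. Rotations fixing the first axis preserve the law of the sample, so $(\hat w_2,\dots,\hat w_p)$ has a uniformly distributed direction. Consequently,

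$$\rho:=|\hat\tau|=\sqrt k\,|\hat w|\,\{1+o_*(1)\}.\tag{12}$$

*Step 2: constrained minima.* Let $S^-$ be $S$ without its last point. Cover the range $|m|\le C_0$, $|w'|\le C_0$ of the pair $(m,|w'|)$ by $O(k^{2r+2})$ deterministic compact cells of diameter at most $k^{-2}$. For a cell $I$, define

$$G_I(\tau)=\min\{H_{S^-}(m,\tau/\sqrt p,w'):(m,|w'|)\in I\}.$$

Choose a measurable minimizer $\theta_I(\tau)$, and let $v_I(\tau)$ be its score vector on $S^-$. Let $B_k$ be the first $k$ columns of $B$, restricted to $S^-$. We may choose $v_I=v_I(0)$ without reference to $B_k$. The event

$$\mathcal A_I=\Big\{G_I(0)\le\min_{I'}G_{I'}(0)+k^3\Big\}$$

does not involve $B_k$ either. Put $Z_I=B_k^{\mathrm T}v_I/\sqrt p$, and let $\hat I$ be a cell containing $(\hat m,|\hat w'|)$.

On $\Omega$, Lemma 1(b) gives $G_{\hat I}(0)\le F(S)+C\rho^2$, while every $G_I(0)\ge F(S)-t$. Thus $\mathcal A_{\hat I}$ holds when $\rho\le k$.

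By Lemma 1(b) again, on $\Omega\cap\mathcal A_I$ all points $\theta_I(\tau)$ with $|\tau|\le k$ lie in $\mathcal N_{C(k^3+\rho^2)}(S)$. For fixed $k$, the variable $\rho$ is tight. By (11) and the definition of the cells, these points are therefore within $2k^{-2}+o_P(1)$ of one another. Lemma 1(c) now gives

$$|v_I(\tau)-v_I|/\sqrt p\le Ck^{-2}+o_P(1)\quad\text{on }\mathcal A_I.\tag{13}$$

The same argument gives $|v_{\hat I}|/\sqrt p=|v(\hat\theta)|/\sqrt p+o_*(1)$.

Given $v_I$, the vector $Z_I$ is $N(0,|v_I|^2I_k/p)$. Let $Z_I'$ denote its last $k-1$ coordinates. Gaussian concentration and a union bound over the cells give

$$\max_I\big|\,|Z_I'|/\sqrt k-|v_I|/\sqrt p\,\big|=o_*(1).$$

The same holds with $Z_I$ in place of $Z'_I$. Together with (12), this yields

$$|Z'_{\hat I}|/\rho=1/\hat\chi+o_*(1).\tag{14}$$

*Step 3: the constrained minimum is almost linear on spheres.* Fix $\tau,\tilde\tau$ with $|\tau|=|\tilde\tau|\le k$, and put

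$$X=G_I(\tau)-G_I(\tilde\tau)-(\tau-\tilde\tau)\cdot Z_I.$$

Condition on everything except $B_k$. Then $X$ has mean zero, because $B_k\tau$ and $B_k\tilde\tau$ have the same law. It is Lipschitz in $B_k$. By (5), its gradient is almost everywhere

$$\{(v_I(\tau)-v_I)\tau^{\mathrm T}-(v_I(\tilde\tau)-v_I)\tilde\tau^{\mathrm T}\}/\sqrt p.$$

The Euclidean norm of this gradient is always at most $Ck$. By (13), it is at most $C/k+o_P(1)$ on $\mathcal A_I$.

We use the Maurey–Pisier inequality (Pisier, 1986). It states that a centered Lipschitz function $X$ of a standard Gaussian vector satisfies $Ee^{\mu X}\le E\exp(\pi^2\mu^2|\nabla X|^2/8)$ for all real $\mu$. Apply it conditionally, multiply by the indicator of $\mathcal A_I$, and use bounded convergence. Chernoff's bound then gives

$$\limsup_n\Pr(\mathcal A_I,\ |X|>k^{-1/4})\le2\exp(-ck^{3/2}).$$

The set of admissible pairs $(\tau,\tilde\tau)$ has a $k^{-3}$-net of size $\exp(Ck\log k)$. We can therefore take a union bound over this net and all cells. On $\Omega\cap\{\rho\le k\}$, Lemma 1(b) for $S^-$ shows that $G_{\hat I}$ is $Ck^{3/2}$-Lipschitz on $\{|\tau|\le k\}$. Also $|Z_{\hat I}|/\sqrt k\le C+o_*(1)$. Hence

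$$\sup_{|\tau|=\rho}\big|G_{\hat I}(\tau)-G_{\hat I}(\hat\tau)-(\tau-\hat\tau)\cdot Z_{\hat I}\big|=o_*(1).\tag{15}$$

*Step 4: the last margin avoids the interval.* Write $u^\pm=u^\pm(\hat\chi)$ and $Z=Z_{\hat I}$. Define two points of the sphere $|\tau|=\rho$ by

$$\tau_1^\pm=\frac{u^\pm-\xi_N\cdot\hat m}{\beta},\qquad(\tau_2^\pm,\dots,\tau_k^\pm)=-\sqrt{\rho^2-(\tau_1^\pm)^2}\;\frac{Z'}{|Z'|}.$$

The variables $\tau_1^\pm$ are tight uniformly in $k$. By (12), these points are therefore defined except with vanishing probability.

Compare $\hat\theta$ with $\theta_{\hat I}(\tau^\pm)$, whose first component is within $k^{-2}$ of $\hat m$. Optimality gives

$$g(\hat u)+G_{\hat I}(\hat\tau)\le g(u^\pm)+G_{\hat I}(\tau^\pm)+k^{-2}|\xi_N|.$$

By the Cauchy–Schwarz inequality, $\hat\tau\cdot Z\ge\hat\tau_1Z_1-|Z'|\sqrt{\rho^2-\hat\tau_1^2}$. Apply (15), expand the square roots, and use (14). We obtain

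$$g(\hat u)\le g(u^\pm)+(\tau_1^\pm-\hat\tau_1)Z_1+\frac{(\tau_1^\pm)^2-\hat\tau_1^2}{2\hat\chi}+o_*(1).$$

If $\hat u\in[u^-,u^+]$, average these two inequalities with the weights that express $\hat u$ as a convex combination of $u^\pm$. The linear terms cancel. The equality cases of (3) then give

$$g(\hat u)+\frac{(\hat u-u^-)^2}{2\hat\chi}\le t+o_*(1).$$

By (3) and compactness, the left side exceeds $t$ by a positive constant when $\hat u\in[u^-+\delta,u^+-\delta]$. This event does not depend on $k$, so its probability tends to zero, as required. ∎

*Proof of Theorem 1.* By (A3), there are $u_\psi$ and $c_\psi>0$ such that $\psi(u)\le\psi(s)-c_\psi$ for $u\ge u_\psi$. Write $S=S^\circ+z_1+\dots+z_\nu$, and let $a_1,\dots,a_\nu,a,a'$ be the signed covariates of $z_1,\dots,z_\nu,z,z'$. Let $\mathcal E$ be the event that

$$J(S,z)>(\nu+1)t-c_*,\qquad J(S,z')>(\nu+1)t,\tag{16}$$

and

$$J(S^\circ,z)<t,\qquad a_i\cdot\hat\theta(S^\circ)\ge u_\psi\quad(1\le i\le\nu).\tag{17}$$

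Steps 1–3 show that $\Pr(\mathcal E)\ge c$.

*Step 1: a change of measure.* Take $K,c_2$ from Theorem 3, and put $k=\lceil(K+2)/t\rceil$. Start with an ordinary sample $S_0$ of size $n-1-\nu-k$. Generate each of the remaining $k+\nu+2$ points by drawing an ordinary point and adding a shift to its $b$ component. Each shift may depend on the earlier points and on one independent auxiliary variable, and has norm at most a constant $L$.

Call the resulting law $Q$. Its likelihood ratio with respect to the true law has second moment at most $\exp\{(k+\nu+2)L^2\}$. By the Cauchy–Schwarz inequality, it suffices to choose the shifts so that $Q(\mathcal E)\ge c$.

Put $\mathcal N=\mathcal N_{(k+2\nu+2)t}(S_0)$. By Theorem 3 and Lemmas 2 and 3, there is a constant $W$ such that the following hold together with probability at least $c_2/2$:

* some $\theta^\dagger\in\mathcal N_K(S_0)$ has $|\mathrm{dir}(\theta^\dagger)-\mathrm{dir}(\hat\theta(S_0))|\ge c_2$;
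* $e\cdot w\ge c_1$ on $\mathcal N$, where $e=e(S_0)$;
* all the unshifted new points have margins in $[-W,W]$ throughout $\mathcal N$.

We work on this event, and take a shift to be zero whenever its prescription is undefined. By (4), all sets of near-minimizers used below lie in $\mathcal N$.

*Step 2: making the tie close.* Put $c_3=c_2/(4k)$. Call a sample *tied* if its set $\mathcal N_{t/2}$ contains a point whose direction is at distance at least $c_3$ from that of its minimizer.

Let $\omega$ be the unit vector along $\mathrm{dir}(\theta^\dagger)-\mathrm{dir}(\hat\theta(S_0))$. Then

$$\omega\cdot\mathrm{dir}(\theta^\dagger)\ge c_2/2,\qquad\omega\cdot\mathrm{dir}(\hat\theta(S_0))\le-c_2/2.$$

For $j=1,\dots,k$, form $S_j$ by adding one point to $S_{j-1}$. Give it the shift $-L_1e$ if $S_{j-1}$ is tied, and the shift $L_1\omega$ otherwise. We claim that $S_k$ is tied when $L_1$ is large.

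A point with shift $-L_1e$ has loss exactly $t$ on $\mathcal N_{2t}(S_{j-1})$. It therefore preserves the minimizer and the tie. So if $S_k$ is not tied, then no $S_j$ is tied, and all shifts equal $L_1\omega$.

Write $\theta_j=\hat\theta(S_j)$. The two non-negative numbers

$$H_{S_{j-1}}(\theta_j)-F(S_{j-1}),\qquad H_{S_j}(\theta_{j-1})-F(S_j)$$

have sum at most $t$, so one of them is at most $t/2$. Since neither sample is tied, consecutive directions differ by less than $c_3$. Hence $\omega\cdot\mathrm{dir}(\theta_k)\le-c_2/4$.

For large $L_1$, all $k$ new points then have loss $t$ at $\theta_k$, so $F(S_k)\ge F(S_0)+K+2$. Their total loss at $\theta^\dagger$ is at most 1, so $F(S_k)\le F(S_0)+K+1$. This contradiction proves the claim.

*Step 3: placing the remaining points.* Take $S^\circ=S_k$ and $\theta^\circ=\hat\theta(S^\circ)$, and put $c_4=c_1c_3/2$. Since $S^\circ$ is tied, there are $\theta^\ddagger\in\mathcal N_{t/2}(S^\circ)$ and a unit vector $\omega^\circ$ such that

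$$\omega^\circ\cdot w^\ddagger\ge c_4,\qquad\omega^\circ\cdot w^\circ\le-c_4.$$

Let $M$ be an independent uniform variable on $[0,M_0]$. Give $z$ the shift $\mu=L_3\omega^\circ-Me$. Give each $z_i$ the shift $-\mu-L_2e$, and give $z'$ the shift $-L_2e$.

Define $u_0<s$ by $l(u_0)=(\nu+2)t$, and choose the constants in the following order:

* $L_2$ so that $L_2c_1\ge2W+|u_0|+|s|$;
* $L_3$ so that $u_1=L_3c_4-L_2C_0-W$ satisfies $u_1\ge u_\psi$ and $\nu l(u_1)\le c_*/4$;
* $M_0$ so that $M_0c_1\ge L_3C_0+W+|u_0|$.

At $M=0$, evaluation at $\theta^\ddagger$ gives $J(S^\circ,z)\le t/2+c_*/4<t-c_*/2$. At $M=M_0$, we have $a\cdot\theta\le u_0$ on $\mathcal N$, so $J(S^\circ,z)>t$. The cost $J(S^\circ,z)$ is $C_0$-Lipschitz in $M$. Thus, with conditional probability at least $c_*/(2C_0M_0)$,

$$t-c_*/2<J(S^\circ,z)<t.\tag{18}$$

Assume (18). Since $M\ge0$, we have $a_i\cdot\theta^\circ\ge u_1$ for all $i\le\nu$. This proves (17), and also gives $F(S)\le F(S^\circ)+c_*/4$.

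To prove (16), consider any $\theta$. If $\theta\notin\mathcal N_{(\nu+2)t}(S^\circ)$ or $a\cdot\theta<u_0$, then

$$H_S(\theta)+l(a\cdot\theta)\ge F(S^\circ)+(\nu+2)t.$$

Otherwise $\mu\cdot w\ge u_0-W$, and therefore $a_i\cdot\theta\le|u_0|+2W-L_2c_1\le s$ for every $i\le\nu$. In this case

$$H_S(\theta)+l(a\cdot\theta)\ge F(S^\circ)+\nu t+J(S^\circ,z).$$

The two cases give $J(S,z)>(\nu+1)t-3c_*/4$. Finally, $a'\cdot\theta\le u_0$ on $\mathcal N_{(\nu+1)t}(S)$, so $J(S,z')>(\nu+1)t$. This proves (16), and hence $\Pr(\mathcal E)\ge c$.

*Step 4: averaging over held-out sets.* Return to the true law, with $z$ or $z'$ in position $n$. Call $V\in\mathcal C$ *affected* if $n\notin V$, $J(S-V,z)<t$, and $a_i\cdot\hat\theta(S-V)\ge u_\psi$ for all $i\in V$. Let $\zeta$ be the fraction of affected sets.

The event (16) is symmetric in the points of $S$, and a fraction $\nu/n$ of the sets contain the index $n$. Therefore

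$$E\big[\zeta\,1\{\text{(16) holds}\}\big]=(1-\nu/n)\Pr(\mathcal E).$$

Since $0\le\zeta\le1$, there is $c>0$ such that, with probability at least $c$, (16) holds, $\zeta\ge c$, and $\Omega$ holds for $S+z$.

On this event, Proposition 1(a) shows that both samples have the fit $\hat\theta(S)$, and that $z$ and $z'$ are truncated. Let $n\notin V$. By part (b), the deleted fit for $S+z'$ is $\hat\theta(S-V)$. By parts (a) and (c), the deleted fit for $S+z$ either equals it or gives every point of $V$ the maximal loss $\psi(s)$. The second alternative holds for every affected set. Hence

$$\mathrm{CV}(S+z)-\mathrm{CV}(S+z')\ge c_\psi\zeta-\nu/n,$$

and the theorem follows. ∎
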